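# CONCAVE GROUP WEIGHTS AND THE STATIONARITY OF α-GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

α-GRPO divides each group advantage by a power of the empirical reward variance. Anonymous (2026) proved two stationarity theorems for this method. The first concerns its normalized surrogate objective and is uniform in the group size and in α. The second concerns the mean reward when α is annealed. We give a short, self-contained proof of both, with smaller constants. The expected update is the gap between the mean scores of correct and incorrect responses, multiplied by a concave function of the pass probability. One tangent-line inequality for this function controls the curvature of the surrogate. The annealing bias is bounded sample by sample, and is linear in $1-\alpha$ at worst, uniformly in the group size.

## 1 INTRODUCTION

GRPO (Shao et al., 2024) trains a language model by comparing several responses to one prompt. With binary rewards, it ascends a transformation of the pass probability instead of the mean reward (Davis & Recht, 2025). Anonymous (2026), cited below as [A], embeds GRPO in the family α-GRPO and proves stationarity bounds for the transformed objective ([A, Theorem 8]) and for the mean reward ([A, Theorem 9]). The main difficulty is that the transformation becomes arbitrarily steep near pass probabilities 0 and 1 as the group grows. We prove both theorems without estimating these boundary layers, and without using any result of [A].

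### 1.1 SETUP AND BACKGROUND ON α-GRPO

**Setup.** The setting and notation are those of [A]. Prompts $q$ and responses $o$ range over finite sets, and $Q$ is a random prompt. The policy $\pi_\theta(o\mid q)$ is positive and differentiable in $\theta\in\mathbb R^d$, and the reward $r(q,o)$ is 0 or 1. Write

$$\rho_q(\theta):=\sum_o r(q,o)\pi_\theta(o\mid q),\qquad J(\theta):=\mathbb E_Q[\rho_Q(\theta)],\qquad m(x):=x(1-x).$$

Fix a group size $G\ge2$ and put $c_G:=(G-1)/G\ge\frac12$. A group consists of a prompt $Q$ and independent responses $O_1,\dots,O_G\sim\pi_\theta(\cdot\mid Q)$. These have rewards $r_i$, scores $S_i:=\nabla\log\pi_\theta(O_i\mid Q)$ and success count $K:=\sum_i r_i$. The group is *mixed* if $0<K<G$. For $\alpha\in[0,1]$, a mixed group contributes

$$Y^\alpha:=\frac1G\sum_{i=1}^G m(K/G)^{\alpha-1}\,(r_i-K/G)\,S_i,$$

and any other group contributes $Y^\alpha:=0$. Let $\widehat g^{\,\alpha}(\theta)$ be the average of $Y^\alpha$ over $B$ independent groups. Given $\theta_0$ and a deterministic schedule $(\alpha_t)$, the algorithm is

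$$\theta_{t+1}=\theta_t+\eta\,\widehat g^{\,\alpha_t}(\theta_t),\tag{1}$$

with fresh groups at each step. We write $\mathcal F_t$ for the history before the groups of step $t$ are drawn.

**The surrogate objective.** In terms of the regularized incomplete beta function

$$I_\rho(k,G-k)=\frac{(G-1)!}{(k-1)!\,(G-k-1)!}\int_0^\rho x^{k-1}(1-x)^{G-k-1}\,dx,$$

the transformation of [A] and its normalizing constant are

$$F_{G,\alpha}(\rho):=\frac1G\sum_{k=1}^{G-1}m(k/G)^{\alpha-1}I_\rho(k,G-k),\qquad C_{G,\alpha}:=F_{G,\alpha}(1)=\frac1G\sum_{k=1}^{G-1}m(k/G)^{\alpha-1}.\tag{2}$$

Set $\widetilde F_{G,\alpha}:=F_{G,\alpha}/C_{G,\alpha}$. The normalized surrogate $\widetilde J_{G,\alpha}(\theta):=\mathbb E_Q[\widetilde F_{G,\alpha}(\rho_Q(\theta))]$ takes values in $[0,1]$.

**The earlier proof and related work (see also Appendix A).** The only earlier proof of the two theorems known to us is in [A]. It factors the per-prompt gradient as $\omega(\rho)\nabla\rho$, with $\omega=\widetilde F'_{G,\alpha}$. Since $\omega$ is not uniformly bounded, it estimates $m\omega$ and $m^2\omega'$, the latter by a change of Bernstein basis and a case analysis of coefficient increments. It then shows that the first two derivatives of $\rho$ decay fast enough to supply the missing factors of $m$.

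### 1.2 FROM BOUNDARY ESTIMATES TO A TANGENT LINE

We factor the same gradient as

$$\nabla\widetilde F_{G,\alpha}(\rho)=\underbrace{W(\rho)}_{\text{concave, in }[0,\,1/2]}\cdot\underbrace{(\mu_1-\mu_0)}_{\text{gap of mean scores}},$$

where $\mu_1$ and $\mu_0$ are the mean scores of correct and incorrect responses. When the scores are bounded, so are both factors, and no singularity has to be cancelled. Our **contributions** are as follows.

- We replace the weighted estimates and their combination ([A, Lemmas 13 and 14, Theorem 15]) by one tangent inequality and one differentiation. The curvature constant that [A] obtains for the mean reward turns out to hold for every $G$ and $\alpha$.
- We read off unbiasedness, the variance bound and the annealing bias from a single identity for $Y^\alpha$.
- We deduce both theorems from one standard ascent lemma, with wider stepsize ranges and smaller constants.

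## 2 THE GROUP WEIGHT OF α-GRPO

### 2.1 The update as a weighted score gap

Let $h_\alpha(k):=m(k/G)^\alpha$ for $0<k<G$, and let $h_\alpha(0):=h_\alpha(G):=0$. The *group weight* is

$$W(\rho):=\frac{\mathbb E_{K\sim\mathrm{Bin}(G,\rho)}[h_\alpha(K)]}{C_{G,\alpha}}.$$

For $j\in\{0,1\}$, let $\overline S_j$ be the average score of the sampled responses with reward $j$, an empty average being zero. A group has $K$ centered rewards equal to $1-K/G$ and $G-K$ equal to $-K/G$. Therefore

$$Y^\alpha=h_\alpha(K)\,(\overline S_1-\overline S_0).\tag{3}$$

A prompt on which $r(q,\cdot)$ is constant adds a constant to each objective and zero to each update. We omit such prompts from all per-prompt computations. For any other prompt, $\rho=\rho_q(\theta)$ lies in $(0,1)$ for all $\theta$. Its conditional mean scores are

$$\mu_j:=\mathbb E[S_1\mid Q=q,\ r_1=j]=\frac{\sum_{o:\,r(q,o)=j}\nabla\pi_\theta(o\mid q)}{\sum_{o:\,r(q,o)=j}\pi_\theta(o\mid q)}.\tag{4}$$

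Thus $\mu_1=\nabla\rho/\rho$ and $\mu_0=-\nabla\rho/(1-\rho)$. The gap $D:=\mu_1-\mu_0$ satisfies

$$\nabla\rho=\rho(1-\rho)D,\qquad \rho D=-\mu_0.\tag{5}$$

**Proposition 1** (Expected update)**.** *For all $G\ge2$ and $\alpha\in[0,1]$,*

$$\nabla\big[\widetilde F_{G,\alpha}(\rho_q)\big]=W(\rho_q)\,D,\qquad \mathbb E[Y^\alpha]=C_{G,\alpha}\nabla\widetilde J_{G,\alpha}.$$

*Moreover, $C_{G,1}=c_G$ and $\widetilde J_{G,1}=J$.*

*Proof.* The prefactor in $I_\rho(k,G-k)$ equals $G\,m(k/G)\binom Gk$. Differentiating Equation 2 therefore gives

$$m(\rho)F'_{G,\alpha}(\rho)=\sum_{k=1}^{G-1}h_\alpha(k)\binom Gk\rho^k(1-\rho)^{G-k}=C_{G,\alpha}W(\rho).$$

With Equation 5, this is the first identity. Given the prompt and the rewards of a mixed group, $\overline S_j$ has mean $\mu_j$. So Equation 3 gives $\mathbb E[Y^\alpha\mid Q=q]=C_{G,\alpha}W(\rho_q)D$, and averaging over prompts gives the second identity. For $\alpha=1$, the displayed sum is $\mathbb E[m(K/G)]=m(\rho)-\operatorname{Var}(K/G)=c_G\,m(\rho)$. Hence $F_{G,1}(\rho)=c_G\rho$. □

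### 2.2 Concavity of the group weight

**Proposition 2** (Tangent inequality)**.** *For all $G\ge2$, $\alpha\in[0,1]$ and $\rho\in[0,1]$,*

$$0\le h_\alpha\le\tfrac12C_{G,\alpha},\qquad 0\le W(\rho)\le\tfrac12,\qquad (1-\rho)W'(\rho)\ge-W(\rho).$$

*Proof.* Since $m\le\frac14$, we have $h_\alpha\le4^{-\alpha}$ and $C_{G,\alpha}\ge c_G4^{1-\alpha}\ge2\cdot4^{-\alpha}$. This proves the first two claims.

The sequence $h_\alpha$ is concave. For $\alpha>0$ it samples the concave function $m^\alpha$, and $h_0$ is the limit as $\alpha\downarrow0$. The second-derivative formula for Bernstein polynomials gives

$$W''(\rho)=\frac{G(G-1)}{C_{G,\alpha}}\,\mathbb E_{X\sim\mathrm{Bin}(G-2,\rho)}\big[h_\alpha(X+2)-2h_\alpha(X+1)+h_\alpha(X)\big]\le0.$$

So $W$ lies below its tangent at $\rho$, and $0=W(1)\le W(\rho)+(1-\rho)W'(\rho)$. □

## 3 STATIONARITY ANALYSIS

Our only hypothesis is [A, Assumption 7].

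**Assumption 3.** For every $(q,o)$, the score $\theta\mapsto\nabla\log\pi_\theta(o\mid q)$ has norm at most $\Pi_*$ and is $L_s$-Lipschitz on $\mathbb R^d$.

Put $L_J:=L_s+\Pi_*^2$. In both theorems, $T\ge1$, and $R$ is uniform on $\{0,\dots,T-1\}$ and independent of $\mathcal F_{T-1}$.

**Theorem 4** (Fixed α, surrogate objective)**.** *Let Assumption 3 hold. Run Equation 1 with $G\ge2$, $\alpha_t\equiv\alpha\in[0,1]$ and $\gamma:=\eta C_{G,\alpha}\in(0,1/L_J]$. Then*

$$\mathbb E\big[\|\nabla\widetilde J_{G,\alpha}(\theta_R)\|^2\big]\le\frac2{\gamma T}+\frac{L_J\Pi_*^2\gamma}{B}.$$

See Appendix B.3 for the proof. Theorem 8 of [A] requires $\gamma\le1/L$, where $L=4L_s+20\Pi_*^2$, and its last term is $16L\Pi_*^2\gamma/B$. Since $L\ge4L_J$, Theorem 4 implies it, with a variance term at least 64 times smaller.

For a varying schedule, take $\Gamma$ and $\beta_t$ from [A] and define $\delta_t$ by

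$$\Gamma:=2\Pi_*,\qquad\beta_t:=\Pi_*c_G\Big[\Big(\frac{G-1}{G^2}\Big)^{\alpha_t-1}-1\Big],\qquad\delta_t:=\min\{\beta_t,\ 2\Pi_*(1-\alpha_t)\}.$$

**Theorem 5** (Varying α, mean reward)**.** *Let Assumption 3 hold and put $J^*:=\sup J$. Run Equation 1 with $G\ge2$, any schedule $(\alpha_t)\subset[0,1]$ and $\eta\in(0,1/(c_GL_J)]$. Then*

$$\mathbb E\big[\|\nabla J(\theta_R)\|^2\big]\le\frac{2(J^*-J(\theta_0))}{c_G\eta T}+\frac1{c_G^2T}\sum_{t=0}^{T-1}\delta_t^2+\frac{L_J\eta\Gamma^2}{c_GB}.$$

The proof is also in Appendix B.3. Theorem 9 of [A] allows half this stepsize range, has $\beta_t$ in place of $\delta_t$, and has coefficients $4,8,2$ in place of $2,1,1$. It therefore follows from Theorem 5. The middle term tends to zero when $\alpha_t\to1$, and the bound $\delta_t\le2\Pi_*(1-\alpha_t)$ makes this convergence uniform in $G$.

## 4 LIMITATIONS AND FUTURE WORK

Like [A], we treat on-policy stochastic ascent with binary rewards and globally bounded, Lipschitz scores. Clipping, length normalization and adaptive optimizers are not covered. The simplification lies in the curvature, variance and bias bounds, while the final ascent argument is standard. We do not claim that the constants are optimal. In particular, our variance bound ignores the averaging inside $\overline S_0$ and $\overline S_1$. Using that averaging could show when larger groups repay their sampling cost.

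## A FURTHER RELATED WORK

**Score gaps and surrogate objectives.** The identities of Section 2.1 are known, and we derive them only to be self-contained. For GRPO and its unnormalized variant, Equation 3 appears in Thrampoulidis et al. (2026) and Heckel et al. (2026). Mroueh (2025) gives a related contrastive form at the population level. The incomplete-beta representation of finite-group objectives is due to Davis & Recht (2025), and its α-GRPO form is [A, Proposition 2]. Conditioning on the rewards to obtain the polynomial $W$, up to normalization, is done in [A], in Okonkwo et al. (2026) and in He et al. (2026).

**Curvature and concavity.** Suk & Duan (2025) call $D$ the gradient gap. They record the first identity in Equation 5 and bound the second-order Taylor remainder of the log-odds under Assumption 3. Ge et al. (2026) bound the Hessian of the pass probability by a multiple of the reward variance for log-linear policies. That Bernstein polynomials preserve concavity is classical (Popoviciu, 1935). The proof of [A, Lemma 13] already uses the concavity of $m^\alpha$, to bound individual coefficient increments. Our step is to apply concavity to $W$ itself and insert its tangent inequality into the derivative of $WD$.

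**Stochastic gradient methods.** Lemma 7 is the argument of Ghadimi & Lan (2013), with the bias handled as in Ajalloeian & Stich (2020).

## B DETAILS OF THE STATIONARITY ANALYSIS

### B.1 Curvature of the surrogate

**Lemma 6.** *Under Assumption 3, for all $G\ge2$ and $\alpha\in[0,1]$, the function $H=\widetilde J_{G,\alpha}$ satisfies*

$$H(\theta+\Delta)\ge H(\theta)+\langle\nabla H(\theta),\Delta\rangle-\frac{L_J}2\|\Delta\|^2\qquad\text{for all }\theta,\Delta\in\mathbb R^d.\tag{6}$$

*Proof.* Fix a prompt $q$ and restrict the policy to a line in $\mathbb R^d$, traversed at unit speed. Dots denote derivatives along this line. We apply Section 2.1 to the restricted policy, so the score $s=\dot\pi/\pi$ and the quantities $\mu_0,\mu_1,D$ are scalars. They are locally Lipschitz, with $|s|\le\Pi_*$ and, almost everywhere, $|\dot s|\le L_s$.

Write $\mathbb E_j$ for expectation over one response conditioned on reward $j$. The quotient rule in Equation 4 gives $\dot\mu_j=\mathbb E_j[\dot s+s^2]-\mu_j^2$ almost everywhere. Since $\mu_j^2\le\mathbb E_j[s^2]\le\Pi_*^2$,

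$$\dot\mu_1\ge-L_s,\qquad\mu_0\mu_1\ge-\Pi_*^2,\qquad\dot\mu_0+\mu_0^2\le L_s+\Pi_*^2.\tag{7}$$

Let $\varphi:=\widetilde F_{G,\alpha}(\rho_q)$. By Proposition 1, $\dot\varphi=W(\rho)D$, which is locally Lipschitz. Almost everywhere,

$$\begin{aligned}
\ddot\varphi&=W\dot D+\rho(1-\rho)W'D^2&&\text{since }\dot\rho=\rho(1-\rho)D\\
&\ge W\,(\dot D-\rho D^2)&&\text{by the tangent inequality}\\
&=W\,\big(\dot\mu_1+\mu_0\mu_1-(\dot\mu_0+\mu_0^2)\big)&&\text{since }\rho D=-\mu_0\\
&\ge-2L_JW\ \ge\ -L_J&&\text{by Equation 7 and }0\le W\le\tfrac12.
\end{aligned}$$

Integrate twice along the segment from $\theta$ to $\theta+\Delta$, and average over prompts. □

### B.2 Stochastic ascent

**Lemma 7.** *Let $H$ be bounded and satisfy Equation 6. Let $\theta_{t+1}=\theta_t+\gamma X_t$, where $0<\gamma\le1/L_J$ and $X_t$ is bounded and $\mathcal F_{t+1}$-measurable. Put $x_t:=\mathbb E[X_t\mid\mathcal F_t]$. Suppose that, for constants $b_t$ and $\sigma$,*

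$$\|x_t-\nabla H(\theta_t)\|\le b_t,\qquad\mathbb E\big[\|X_t-x_t\|^2\mid\mathcal F_t\big]\le\sigma^2.$$

*Then*

$$\mathbb E\big[\|\nabla H(\theta_R)\|^2\big]\le\frac{2(\sup H-H(\theta_0))}{\gamma T}+\frac1T\sum_{t=0}^{T-1}b_t^2+L_J\gamma\sigma^2.$$

*Proof.* Write $g_t:=\nabla H(\theta_t)$. Equation 6 and $L_J\gamma\le1$ give

$$\begin{aligned}
\frac2\gamma\,\mathbb E\big[H(\theta_{t+1})-H(\theta_t)\mid\mathcal F_t\big]&\ge2\langle g_t,x_t\rangle-\|x_t\|^2-L_J\gamma\sigma^2\\
&=\|g_t\|^2-\|x_t-g_t\|^2-L_J\gamma\sigma^2.
\end{aligned}$$

Take expectations and average over $t=0,\dots,T-1$. The left side telescopes. □

### B.3 Proofs of the two theorems

Equation 3 gives $\|Y^\alpha\|\le2\Pi_*h_\alpha(K)$. We also use that an average of $B$ independent vectors of norm at most $M$ has variance at most $M^2/B$.

*Proof of Theorem 4.* Take $H=\widetilde J_{G,\alpha}$, which lies in $[0,1]$ and satisfies Equation 6. Take $X_t=\widehat g^{\,\alpha}(\theta_t)/C_{G,\alpha}$. Proposition 1 allows $b_t=0$. Proposition 2 gives $\|Y^\alpha\|/C_{G,\alpha}\le\Pi_*$, which allows $\sigma^2=\Pi_*^2/B$. Apply Lemma 7. □

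*Proof of Theorem 5.* Take $H=J=\widetilde J_{G,1}$, which satisfies Equation 6. Take $\gamma=c_G\eta$ and $X_t=\widehat g^{\,\alpha_t}(\theta_t)/c_G$. Since $h_\alpha\le1$, we may use $\sigma^2=\Gamma^2/(c_G^2B)$.

For the bias, compare $Y^{\alpha_t}$ and $Y^1$ on the same group. Both vanish unless the group is mixed. On a mixed group, $z:=m(K/G)$ lies in $[(G-1)/G^2,\frac14]$, and Equation 3 gives

$$\|Y^{\alpha_t}-Y^1\|\le2\Pi_*(z^{\alpha_t}-z)=2z\,\Pi_*(z^{\alpha_t-1}-1).$$

This is at most $\beta_t$, because $2z\le\frac12\le c_G$ and $z\ge(G-1)/G^2$. It is also at most $2\Pi_*(1-\alpha_t)$, because $z^{\alpha_t}\le\alpha_tz+1-\alpha_t$ by the weighted AM–GM inequality. Proposition 1 gives $\mathbb E[Y^1]=c_G\nabla J$, so we may use $b_t=\delta_t/c_G$. Apply Lemma 7. □
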